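\documentclass[10pt]{article}
\usepackage[a4paper,left=35mm,right=35mm,top=34mm,bottom=34mm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{notation}{Notation}

\newcommand{\GG}{\Gamma\Gamma}

\title{A short convergence proof for the asynchronous\\ primal Schur method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent This paper gives a short, self-contained proof of the two convergence theorems of Gbikpi-Benissan and Magoul\`es for the asynchronous primal Schur method. The hypotheses are theirs: either a spectral radius condition on the local Schur complements, or a spectral radius condition on the assembled system together with a no-cancellation condition on the interface. Delays may be unbounded, provided that every process keeps updating and old data eventually go out of use. Both theorems follow from the nonnegativity of a Neumann series. Neither a weighted norm nor a general theorem on asynchronous iterations is needed.
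\end{abstract}

\section{Introduction}

Asynchronous iterations let each process of a parallel solver advance with whatever data it has received. Their convergence theory goes back to Chazan and Miranker~\cite{CM} for linear systems, and to Miellou~\cite{Mi} and Baudet~\cite{Ba} for contracting maps (see, e.g., \cite{BT,FS00} for general accounts and \cite{FJ} for convergence rates). Asynchronous substructuring schemes are studied in~\cite{MV,GM21}, and a related global-local coupling with bounded delays in~\cite{EGM}. Our subject is the asynchronous primal Schur method of Gbikpi-Benissan and Magoul\`es~\cite{GM}.

In that method, a system $Ax=b$ on $p$ subdomains is reduced to an interface equation whose matrix is the sum of the local Schur complements $S_{\GG}^{(i)}$. Each process updates its own copy of the interface vector, using a splitting matrix $M_{\GG}$ and a decomposition $\sum_i I_{\GG}^{(i)}$ of the identity. Assume that every process updates infinitely often and that old data eventually go out of use. Theorem~14 of~\cite{GM} (we use the numbering of the arXiv version) then gives convergence if
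\[
\rho(T)<1,\qquad T:=\sum_{i=1}^{p}\left|I_{\GG}^{(i)}-M_{\GG}^{-1}S_{\GG}^{(i)}\right|.
\]
Theorem~17 of~\cite{GM} gives a criterion free of Schur complements. Under a no-cancellation condition (Assumption~\ref{ass:sign} below), it suffices that
\[
\rho(|I-M^{-1}A|)<1,
\]
where the block diagonal matrix $M$ consists of the interior blocks of $A$ and of $M_{\GG}$.

In~\cite{GM}, the first theorem is obtained by stacking the $p$ copies, proving a contraction lemma on the product space, and invoking Baudet's theorem for maps of several arguments. The treatment of the delays lies inside that theorem. The classical proofs of such results construct a positive weight vector and a contraction factor, cut time into stages, and show by induction that each stage gains this factor~\cite{Ba,BT,FS00}. The second theorem takes four more ingredients in~\cite{GM}: the characterization of the spectral condition by weighted maximum norms, a lemma on weighted row sums of rectangular products, a corollary on block arrow matrices, and the monotonicity of the spectral radius.

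We replace all of these, including Baudet's theorem, by one elementary fact: if $B\ge0$ and $\rho(B)<1$, then the inequality $u\le Bu+c$ can be solved for $u$. For the first theorem, the running maximum of the errors satisfies $u\le Tu+c$ and is therefore bounded. Their upper limit satisfies $u\le Tu$ and is therefore zero. For the second theorem, a nonnegative solution of $u\le Tu$ extends into the subdomains as a solution of the same inequality for $|I-M^{-1}A|$, and so it vanishes. No weights, contraction factors or stages have to be constructed.

The theorems and their corollaries are due to~\cite{GM}; only the proof is offered as a contribution, and its devices have their own history. Entry-wise error estimates are used in~\cite{Mi,Ba}. Proving boundedness and then passing to the upper limit is customary for delay equations (see, e.g., \cite[Theorem~1]{GB} for a scalar equation and \cite[Theorem~5.1]{MM} for a single delay in an adapted norm). The extension step is a form of the classical fact that Schur complements of $\mathsf M$-matrices are $\mathsf M$-matrices~\cite{Fan,Cr}.

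Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:main} proves the two theorems and derives the other convergence criteria of~\cite{GM}. Section~\ref{sec:concl} concludes.

\section{Preliminary notions}
\label{sec:prelim}

\subsection{Convergence analysis tool}

\begin{notation}
Matrices and vectors may be real or complex. The modulus $|\cdot|$ is taken entry by entry, and so are inequalities, maxima and upper limits of real arrays. We write $\rho$ for the spectral radius and $I$ for an identity matrix.
\end{notation}

\begin{lemma}
\label{lem:neumann}
Let $B\ge0$ be a square matrix with $\rho(B)<1$. For real vectors $u$ and $c$,
\[
u\le Bu+c\quad\implies\quad u\le(I-B)^{-1}c.
\]
In particular, $0\le u\le Bu$ implies $u=0$.
\end{lemma}

\begin{proof}
Multiply $(I-B)u\le c$ by $(I-B)^{-1}=\sum_{m\ge0}B^m\ge0$.
\end{proof}

\subsection{Asynchronous iterations framework}

At step $k=0,1,\ldots$, the processes in a set $P^{(k)}\subseteq\{1,\ldots,p\}$ perform an update. In doing so, process $i$ uses the data that process $j$ held at a step $\tau_j^i(k)\in\{0,\ldots,k\}$.

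\begin{definition}[Admissible schedule]
These sets and indices form an \emph{admissible schedule} if every $i$ belongs to infinitely many $P^{(k)}$, and $\tau_j^i(k)\to\infty$ as $k\to\infty$ for all $i,j$.
\end{definition}

These are the conditions imposed in~\cite{GM}. They put no bound on $k-\tau_j^i(k)$ and allow messages to arrive out of order.

\subsection{Domain decomposition framework}

List the unknowns of $Ax=b$ by subdomain interiors, with the interface $\Gamma$ last:
\[
A=\begin{bmatrix}
A_{II}^{(1)}&&&A_{I\Gamma}^{(1)}\\
&\ddots&&\vdots\\
&&A_{II}^{(p)}&A_{I\Gamma}^{(p)}\\
A_{\Gamma I}^{(1)}&\cdots&A_{\Gamma I}^{(p)}&A_{\GG}
\end{bmatrix},
\qquad
b=\begin{bmatrix}b_I^{(1)}\\ \vdots\\ b_I^{(p)}\\ b_\Gamma\end{bmatrix}.
\]
Here each $A_{II}^{(i)}$ is nonsingular, $A_{\GG}=\sum_iA_{\GG}^{(i)}$ and $b_\Gamma=\sum_ib_\Gamma^{(i)}$. Put
\[
S_{\GG}^{(i)}:=A_{\GG}^{(i)}-A_{\Gamma I}^{(i)}\bigl(A_{II}^{(i)}\bigr)^{-1}A_{I\Gamma}^{(i)},
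\qquad
d_\Gamma^{(i)}:=b_\Gamma^{(i)}-A_{\Gamma I}^{(i)}\bigl(A_{II}^{(i)}\bigr)^{-1}b_I^{(i)}.
\]
Elimination of the interior unknowns leaves
\begin{equation}
\label{eq:schur}
S_{\GG}\,x_\Gamma=d_\Gamma,
\qquad S_{\GG}:=\sum_{i=1}^pS_{\GG}^{(i)},
\qquad d_\Gamma:=\sum_{i=1}^pd_\Gamma^{(i)}.
\end{equation}

\section{Asynchronous primal Schur method}
\label{sec:main}

\subsection{Iterative scheme}

Fix a nonsingular matrix $M_{\GG}$, and matrices $I_{\GG}^{(1)},\ldots,I_{\GG}^{(p)}$ whose sum is the identity $I_{\GG}$ on $\Gamma$. Set
\[
Q^{(i)}:=I_{\GG}^{(i)}-M_{\GG}^{-1}S_{\GG}^{(i)},
\qquad
T:=\sum_{i=1}^p\bigl|Q^{(i)}\bigr|,
\]
so that
\begin{equation}
\label{eq:sumQ}
\sum_{i=1}^pQ^{(i)}=I_{\GG}-M_{\GG}^{-1}S_{\GG}.
\end{equation}
The method of~\cite{GM} starts from $p$ interface vectors $x_\Gamma^{(i),0}$, not necessarily equal, and computes
\begin{equation}
\label{eq:scheme}
x_\Gamma^{(i),k+1}=
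\begin{cases}
\displaystyle\sum_{j=1}^p\left(Q^{(j)}x_\Gamma^{(j),\tau_j^i(k)}+M_{\GG}^{-1}d_\Gamma^{(j)}\right),& i\in P^{(k)},\\[3ex]
x_\Gamma^{(i),k},& i\notin P^{(k)}.
\end{cases}
\end{equation}

\begin{definition}[Convergence]
The method \eqref{eq:scheme} is \emph{convergent} if \eqref{eq:schur} has a unique solution $x_\Gamma^*$, and $x_\Gamma^{(i),k}\to x_\Gamma^*$ for every $i$, all initial vectors and every admissible schedule.
\end{definition}

\subsection{Convergence conditions}

\begin{theorem}[{\cite[Theorem~14]{GM}}]
\label{thm:interface}
If $\rho(T)<1$, then the method \eqref{eq:scheme} is convergent.
\end{theorem}

\begin{proof}
If $S_{\GG}z=0$, then \eqref{eq:sumQ} gives $|z|=|\sum_jQ^{(j)}z|\le T|z|$, so $z=0$ by Lemma~\ref{lem:neumann}. Thus $x_\Gamma^*$ exists and is unique. By \eqref{eq:sumQ} and \eqref{eq:scheme}, the errors $e^{(i),k}:=|x_\Gamma^{(i),k}-x_\Gamma^*|$ stay constant between updates and satisfy
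\begin{equation}
\label{eq:error}
e^{(i),k+1}\le\sum_{j=1}^p\bigl|Q^{(j)}\bigr|\,e^{(j),\tau_j^i(k)},\qquad i\in P^{(k)}.
\end{equation}

\emph{The errors are bounded.} Let $u_n:=\max_i\max_{k\le n}e^{(i),k}$. An error $e^{(i),k}$ with $k\le n$ is either an initial error, hence at most $u_0$, or the result of an update from earlier ones, hence at most $Tu_n$ by \eqref{eq:error}. So $u_n\le Tu_n+u_0$, and Lemma~\ref{lem:neumann} gives $u_n\le(I-T)^{-1}u_0$ for all $n$.

\emph{The errors tend to zero.} The vector $u:=\max_i\limsup_k e^{(i),k}$ is now known to be finite. Each process $i$ updates infinitely often, so its upper limit can be taken along its updates. From \eqref{eq:error} and $\tau_j^i(k)\to\infty$ we get
\[
\limsup_{k\to\infty}e^{(i),k}
\le\sum_{j=1}^p\bigl|Q^{(j)}\bigr|\limsup_{k\to\infty}e^{(j),\tau_j^i(k)}
\le Tu.
\]
Hence $0\le u\le Tu$, and $u=0$ by Lemma~\ref{lem:neumann}.
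\end{proof}

\begin{corollary}[{\cite[Corollary~1]{GM}}]
Suppose that the matrices $Q^{(i)}$ are real and that no two of them have entries of opposite signs in the same position. If $\rho(|I_{\GG}-M_{\GG}^{-1}S_{\GG}|)<1$, then the method \eqref{eq:scheme} is convergent.
\end{corollary}

\begin{proof}
Here $T=|\sum_iQ^{(i)}|$. Apply \eqref{eq:sumQ} and Theorem~\ref{thm:interface}.
\end{proof}

\subsection{Practical convergence cases}

Let $M$ be block diagonal with blocks $A_{II}^{(1)},\ldots,A_{II}^{(p)},M_{\GG}$, and put
\[
G_{I\Gamma}^{(i)}:=-\bigl(A_{II}^{(i)}\bigr)^{-1}A_{I\Gamma}^{(i)},\qquad
G_{\Gamma I}^{(i)}:=-M_{\GG}^{-1}A_{\Gamma I}^{(i)},\qquad
G_{\GG}^{(i)}:=I_{\GG}^{(i)}-M_{\GG}^{-1}A_{\GG}^{(i)}.
\]
With $G_{\GG}:=\sum_iG_{\GG}^{(i)}=I_{\GG}-M_{\GG}^{-1}A_{\GG}$, the definitions give
\begin{equation}
\label{eq:G}
G:=I-M^{-1}A=
\begin{bmatrix}
0&\cdots&0&G_{I\Gamma}^{(1)}\\
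\vdots&&\vdots&\vdots\\
0&\cdots&0&G_{I\Gamma}^{(p)}\\
G_{\Gamma I}^{(1)}&\cdots&G_{\Gamma I}^{(p)}&G_{\GG}
\end{bmatrix},
\qquad
Q^{(i)}=G_{\GG}^{(i)}+G_{\Gamma I}^{(i)}G_{I\Gamma}^{(i)}.
\end{equation}

\begin{assumption}[{\cite[Assumption~2]{GM}}]
\label{ass:sign}
No cancellation occurs in the sum defining $G_{\GG}$, that is, $\sum_i|G_{\GG}^{(i)}|=|G_{\GG}|$.
\end{assumption}

\begin{theorem}[{\cite[Theorem~17]{GM}}]
\label{thm:global}
If Assumption~\ref{ass:sign} holds and $\rho(|I-M^{-1}A|)<1$, then $\rho(T)<1$ and the method \eqref{eq:scheme} is convergent.
\end{theorem}

\begin{proof}
Let $Tz=\lambda z$ with $|\lambda|\ge1$. Put $u:=|z|$, and extend $u$ into the subdomains by $v^{(i)}:=|G_{I\Gamma}^{(i)}|\,u$. By \eqref{eq:G} and Assumption~\ref{ass:sign},
\[
u\le|\lambda z|\le Tu\le|G_{\GG}|\,u+\sum_{i=1}^p\bigl|G_{\Gamma I}^{(i)}\bigr|\,v^{(i)}.
\]
The column vector $\widehat u:=(v^{(1)},\ldots,v^{(p)},u)$ thus satisfies $0\le\widehat u\le|G|\,\widehat u$, the interior rows of the second inequality being the definitions of the $v^{(i)}$. Lemma~\ref{lem:neumann} gives $\widehat u=0$, so $z=0$. Hence $\rho(T)<1$, and Theorem~\ref{thm:interface} applies.
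\end{proof}

Both theorems are now proved. For completeness, we derive the remaining criteria of~\cite{GM}, which are ways of checking the hypotheses of Theorem~\ref{thm:global}.

\begin{assumption}
\label{ass:weights}
The matrix $M_{\GG}$ is diagonal, and there are matrices $W^{(i)}\ge0$ such that $A_{\GG}^{(i)}=W^{(i)}\circ A_{\GG}$ and $I_{\GG}^{(i)}=W^{(i)}\circ I_{\GG}$ for all $i$, where $\circ$ is the Hadamard product.
\end{assumption}

\begin{corollary}[{\cite[Corollary~3]{GM}}]
\label{cor:weights}
If Assumption~\ref{ass:weights} holds and $\rho(|I-M^{-1}A|)<1$, then the method \eqref{eq:scheme} is convergent.
\end{corollary}

\begin{proof}
Since $M_{\GG}^{-1}$ only scales rows, $G_{\GG}^{(i)}=W^{(i)}\circ G_{\GG}$. In each position, the entries of these matrices are nonnegative multiples of one number. So Assumption~\ref{ass:sign} holds, and Theorem~\ref{thm:global} applies.
\end{proof}

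\begin{definition}[$\mathsf H$-matrix]
For a square matrix $X=(x_{l,t})$, the comparison matrix $\langle X\rangle$ has entries $|x_{l,l}|$ on the diagonal and $-|x_{l,t}|$ elsewhere. We call $X$ an \emph{$\mathsf H$-matrix} if $\langle X\rangle=\alpha I-B$ with $B\ge0$ and $\rho(B)<\alpha$. The Neumann series then gives $\langle X\rangle^{-1}\ge0$.
\end{definition}

The spectral bound behind the last corollary is known from~\cite{FS92}. We check it directly with the telescoping argument used for weak regular splittings~\cite{OR}.

\begin{corollary}[{\cite[Corollaries~4 and~5]{GM}}]
Suppose that Assumption~\ref{ass:sign} or Assumption~\ref{ass:weights} holds, that $A$ is an $\mathsf H$-matrix, and that
\[
\langle M_{\GG}\rangle-|M_{\GG}-A_{\GG}|=\langle A_{\GG}\rangle.
\]
Then the method \eqref{eq:scheme} is convergent.
\end{corollary}

\begin{proof}
Let $N:=M-A=MG$. Comparing blocks gives $\langle M\rangle=\langle A\rangle+|N|$, and the triangle inequality gives $\langle M\rangle|G|\le|MG|=|N|$. Hence $\langle A\rangle|G|\le|N|(I-|G|)$, and so
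\[
|G|\le H(I-|G|),\qquad H:=\langle A\rangle^{-1}|N|\ge0.
\]
Multiplying on the right by $|G|^m$ and summing over $0\le m<n$ yields
\[
\sum_{m=1}^{n}|G|^m\le H\bigl(I-|G|^n\bigr)\le H\qquad\text{for all }n\ge1.
\]
Thus $|G|^m\to0$, that is, $\rho(|G|)<1$. Apply Theorem~\ref{thm:global} or Corollary~\ref{cor:weights}.
\end{proof}

\section{Conclusions}
\label{sec:concl}

The convergence criteria of~\cite{GM} have been recovered under their original hypotheses. For the two theorems, the only tool is Lemma~\ref{lem:neumann}. The delays disappear on taking an entry-wise maximum and an entry-wise upper limit of the errors. The Schur complements disappear on extending one interface vector into the subdomains.

\end{document}
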